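# Sharp regularity of penalty trajectories without linear independence

Claude

*Autonomous unpublished manuscript*

**Abstract**
For the power penalty with exponent $q>1$ and parameter $c$, Izmailov and Solodov obtained primal and dual error estimates of order $t=(qc)^{-1/(q-1)}$ under the strict Mangasarian–Fromovitz constraint qualification and second-order sufficiency. Their theorem on Lipschitz continuity of the trajectory requires $q=2$, linear independence, and strong second-order sufficiency. We determine how much regularity remains, for $C^2$ data and under strong second-order sufficiency, when linear independence is weakened to the strict Mangasarian–Fromovitz condition. For $q=2$, Lipschitz continuity persists if the unpenalized constraints are affine or absent. If they are nonlinear, the optimal Hölder exponents are $5/6$ for the solutions and $2/3$ for the multiplier estimates. If all constraints are penalized and $1<q<2$, the optimal exponents with respect to $t$ are $\max\{5/6,(2+q)/4\}$ and $\max\{q-1,(2q-2)/(3q-2)\}$, and the path of multiplier estimates can have infinite length. In this last setting, with $C^k$ data and $k\ge3$, the length is finite for $q>1+1/k$ and can be infinite for $q<1+1/k$. The examples proving sharpness have three variables and three constraints, and are convex near the solution.

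**Keywords** Power penalty · Penalty trajectory · Lower-level constraints · Hölder continuity · Finite length · Strict Mangasarian–Fromovitz constraint qualification

**Mathematics Subject Classification** 90C30 · 90C31 · 65K05

## 1 Introduction

A penalty method replaces a constrained problem by a one-parameter family of simpler ones. The curve traced by their solutions has been studied at least since [6]. Its regularity governs how well the solution of one subproblem predicts that of the next.

Consider the problem

$$\text{minimize } f(x)\ \text{ subject to }\ h(x)=0,\ g(x)\le0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$. Write $G=(h,g)$. Let $\pi_i(a)=a$ if $i$ indexes an equality, and $\pi_i(a)=\max\{0,a\}$ otherwise. We split the indices into a nonempty set $P$ of penalized constraints and a possibly empty set $K$ of *lower-level* constraints, which are kept in the subproblem (cf. [1]). For $q>1$ and $c>0$, the subproblem is

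$$\text{minimize } f(x)+c\sum_{i\in P}|\pi_i(G_i(x))|^q\ \text{ subject to }\ \pi_i(G_i(x))=0,\ i\in K. \tag{1.2}$$

We parametrize its solutions $x(t)$ by $t=(qc)^{-1/(q-1)}$, which equals $1/(2c)$ for the quadratic penalty. The associated multiplier estimates are

$$y_i(t)=qc\,|\pi_i(G_i(x(t)))|^{q-1}\operatorname{sign}G_i(x(t)),\quad i\in P. \tag{1.3}$$

Let $K=\emptyset$ for the moment. The classical theory of the quadratic penalty [6, 15] uses the linear independence constraint qualification (LICQ), the second-order sufficient condition (SOSC), and, for inequalities, strict complementarity. Weaker primal estimates under weaker hypotheses are given in [2]. Izmailov and Solodov [12] proved that

$$\|x(t)-\bar x\|+\|y(t)-\bar y\|=O(t) \tag{1.4}$$

at a solution $\bar x$ with multiplier $\bar y$, assuming only SOSC and the strict Mangasarian–Fromovitz constraint qualification (SMFCQ).

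Estimate (1.4) compares a point of the trajectory with its limit. To compare two points of the trajectory, [12, Theorem 4.1] assumes $q=2$, LICQ, and the strong second-order sufficient condition (SSOSC). It obtains local uniqueness and Lipschitz continuity from strong regularity [17]; see also [14] for an earlier approach through Lipschitzian implicit function theorems. Problems satisfying SMFCQ and SSOSC but not LICQ, such as [12, Example 5.4], are not covered. Lower-level constraints are proposed in [12, Section 6] as a subject for further work.

We determine how far that theorem extends under SMFCQ and SSOSC. For $C^2$ data and $1<q\le2$, the trajectory is still locally unique, and it is Hölder continuous in $t$ with the following exponents.

| Penalty | Lower-level constraints | Exponent for $x$ | Exponent for $y_P$ |
|---|---|---|---|
| $q=2$ | absent or affine | $1$ | $1$ |
| $q=2$ | general | $5/6$ | $2/3$ |
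| $4/3\le q<2$ | absent or affine | $(2+q)/4$ | $q-1$ |
| $1<q\le4/3$ | absent or affine | $5/6$ | $(2q-2)/(3q-2)$ |

No entry can be increased. In the last three rows, Lipschitz continuity can fail even for $C^\infty$ data that are convex near $\bar x$.

Moreover, despite (1.4), the multiplier estimates can travel an infinite distance. Let $K=\emptyset$, let the data be $C^k$, and put

$$q_2=2,\qquad q_k=1+1/k\quad(k\ge3). \tag{1.5}$$

For $1<q\le 2$, we prove that the dual trajectory has finite length if $q>q_k$ or $q=2$, and we construct one of infinite length for every $q<q_k$. The borderline case $q=q_k$ with $k\ge3$ is left open.

General sensitivity theory does not give these exponents. Under the Mangasarian–Fromovitz condition and SSOSC, solutions of perturbed problems are locally unique [13] and Hölder continuous with exponent $1/2$ [7]. They need not be Lipschitz continuous [18], although they are under an additional constant rank condition [16]. Like Robinson's example in [18], ours exploit nearly dependent constraint gradients. In our setting, however, the perturbation cannot be chosen: it is generated by the method applied to one fixed problem. For the logarithmic barrier without LICQ, but with strict complementarity, see [10]. Irregular central and Tikhonov paths are constructed in [3, 9]; those examples concern primal paths and do not assume second-order sufficiency.

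The threshold $1+1/k$ has a scalar precedent in the absolute continuity of $k$th roots of $C^k$ functions [8]. That result does not apply to (1.3), because $x(\cdot)$ need not be differentiable. We use instead Yomdin's idea of approximating smooth objects by tame ones on many scales [20].

Section 2 constructs the trajectory and proves a stability lemma. Section 3 establishes the Hölder estimates, and Sect. 4 bounds the length of the dual trajectory. Section 5 contains the matching examples. Section 6 lists the remaining questions.

Norms are Euclidean, $B(x,\delta)$ is a closed ball, and $N_Y(y)$ is the normal cone to a convex set $Y$ at $y$, empty if $y\notin Y$. An index set used as a subscript selects components or rows. The length of a function on an interval is its total variation, denoted by $\operatorname{Var}$. The letters $C$ and $\gamma$ denote positive constants that may depend on the problem and on $q$, and may change from line to line.

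## 2 Preliminaries

Let $L(x,y)=f(x)+\langle y,G(x)\rangle$ and $Y=\mathbb R^l\times\mathbb R^m_+$, and let $\bar x$ be a stationary point of (1.1). Inequalities inactive at $\bar x$ play no role nearby, so we delete them and assume that $G(\bar x)=0$. With $J=G'(\bar x)$, the Lagrange multipliers are the vectors $y\in Y$ satisfying $J^\top y=-f'(\bar x)$.

**Assumption A**

1. The functions $f$ and $G$ are $C^2$ near $\bar x$.
2. (SMFCQ) There is exactly one Lagrange multiplier $\bar y$.
3. (SSOSC) The matrix $H=\nabla^2_{xx}L(\bar x,\bar y)$ is positive definite on $\ker J_S$, where $S$ consists of the indices of the equalities and the indices with $\bar y_i\ne0$.
4. If $q>2$, then $\bar y_i\ne0$ for every penalized equality.

The last condition is void for $q\le2$. For $q>2$, local uniqueness can fail without it [12, Example 5.2].

We use Hoffman's lemma [11] in the following form. If $\mathcal P$ is a polyhedron and $\mathcal P_0=\{v\in\mathcal P\mid Av=b\}$ is nonempty, then $\operatorname{dist}(v,\mathcal P_0)\le C\|Av-b\|$ for all $v\in\mathcal P$.

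In particular, SMFCQ gives $\|y-\bar y\|\le C\|J^\top y+f'(\bar x)\|$ on $Y$. If $\nabla_xL(x,y)=0$, the right-hand side is at most $C\|x-\bar x\|(1+\|y-\bar y\|)$. Hence, for $x$ near $\bar x$,

$$y\in Y,\ \ \nabla_xL(x,y)=0\quad\Longrightarrow\quad\|y-\bar y\|\le C\|x-\bar x\|. \tag{2.1}$$

Put

$$p=\frac q{q-1},\qquad r=\max\{p,2\},\qquad\theta(a)=|a|^{p-1}\operatorname{sign}a.$$

Define $\Theta_i(y)=\theta(y_i)$ for $i\in P$ and $\Theta_i(y)=0$ for $i\in K$. Formula (1.3) says that $t\theta(y_i)=\pi_i(G_i(x))$. The Karush–Kuhn–Tucker system of (1.2) can therefore be written as

$$\nabla_xL(x,y)=0,\qquad G(x)-t\Theta(y)\in N_Y(y), \tag{2.2}$$

where $y_K$ is a multiplier for the lower-level constraints.

Whenever two pairs $(x,y)$ and $(\tilde x,\tilde y)$ are compared, we write

$$d=\tilde x-x,\qquad e=\tilde y-y,\qquad D_i=e_i\big(\Theta_i(\tilde y)-\Theta_i(y)\big)\ge0,\qquad D=\sum_iD_i .$$

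For $y$ and $\tilde y$ near $\bar y$,

$$|e_i|^r\le CD_i\ \ (i\in P),\qquad|\langle e,\Theta(y)\rangle|\le C\sqrt D,\qquad\|\Theta_S(\tilde y)-\Theta_S(y)\|^2\le CD. \tag{2.3}$$

The first two bounds follow from the elementary inequality

$$(\theta(\tilde a)-\theta(a))(\tilde a-a)\ge\gamma\,(|a|+|\tilde a|)^{p-2}(\tilde a-a)^2\qquad(a\neq\tilde a).$$

The third holds because $\theta$ is increasing, and is Lipschitz continuous near $\bar y_i$ for $i\in S\cap P$. This is the only use of the last part of Assumption A. Note also that, for $y$ near $\bar y$, every element of $N_Y(y)$ has zero components in $S$.

**Lemma 2.1** *Under Assumption A, there is a neighborhood $V$ of $(\bar x,\bar y)$ in which any two pairs satisfy*

$$\gamma\|d\|^2\le\langle\nabla_xL(\tilde x,\tilde y)-\nabla_xL(x,y),d\rangle-\langle e,G(\tilde x)-G(x)\rangle+C\|G_S(\tilde x)-G_S(x)\|^2 .$$

**Proof** The first two terms on the right add up to

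$$\langle\nabla_xL(\tilde x,\tilde y)-\nabla_xL(x,\tilde y),d\rangle-\langle e,G(\tilde x)-G(x)-G'(x)d\rangle .$$

This equals $\langle Hd,d\rangle+o(\|d\|^2)$, uniformly as $V$ shrinks. Similarly, $G_S(\tilde x)-G_S(x)=J_Sd+o(\|d\|)$. By SSOSC and the Finsler–Debreu lemma [4], $H+CJ_S^\top J_S$ is positive definite for large $C$. □

**Lemma 2.2** *Let Assumption A hold, and let $V$ and $t>0$ be small enough. Suppose that $(x,y)\in V$ solves (2.2), and that $(\tilde x,\tilde y)\in V$ satisfies $\tilde y\in Y$ and*

$$\|\nabla_xL(\tilde x,\tilde y)\|\le\rho_1,\qquad\operatorname{dist}\big(G(\tilde x)-t\Theta(\tilde y),N_Y(\tilde y)\big)\le\rho_2 .$$

*Then $\|d\|^2+t\|e_P\|^r\le C(\rho_1^2+\rho_2^2+\rho_2\|e\|)$.*

**Proof** Monotonicity of $N_Y$ gives $\langle e,G(\tilde x)-G(x)\rangle\ge tD-\rho_2\|e\|$. Since normal vectors vanish on $S$, (2.3) gives $\|G_S(\tilde x)-G_S(x)\|^2\le C(t^2D+\rho_2^2)$. By Lemma 2.1,

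$$\gamma\|d\|^2+tD\le\rho_1\|d\|+\rho_2\|e\|+Ct^2D+C\rho_2^2 .$$

Apply Young's inequality to $\rho_1\|d\|$, absorb $Ct^2D$ on the left, and use (2.3). □

The next proposition defines the trajectory. For $K=\emptyset$, its estimate is the one in [12].

**Proposition 2.1** *Under Assumption A, there are $\delta>0$ and $t_0\in(0,1]$ such that, for $0<t\le t_0$, subproblem (1.2) has exactly one stationary point $x(t)$ in $B(\bar x,\delta)$. This point is a local minimizer. Estimate (1.4) holds uniformly over all $y(t)$ for which $(x(t),y(t))$ solves (2.2).*

**Proof** Choose $\delta$ so small that $\bar x$ is the only global solution of (1.1) restricted to $B(\bar x,\delta)$. By (2.1), we may also assume that every solution of (2.2) with $x$ in this ball lies in $V$.

At a global solution of (1.2) restricted to the ball, the penalized objective is at most $f(\bar x)$. As $c\to\infty$, every accumulation point of such solutions is therefore feasible in (1.1) with value at most $f(\bar x)$, and so equals $\bar x$. Thus these solutions are eventually local minimizers of (1.2). SMFCQ implies the Mangasarian–Fromovitz condition, which passes to the lower-level constraints at nearby points. Hence these minimizers are stationary.

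Uniqueness follows from Lemma 2.2 with $\rho_1=\rho_2=0$. The same lemma with $(\tilde x,\tilde y)=(\bar x,\bar y)$, $\rho_1=0$ and $\rho_2=t\|\Theta(\bar y)\|$ gives

$$\|x(t)-\bar x\|^2\le C\big(t^2+t\|y(t)-\bar y\|\big).$$

Together with (2.1), this yields (1.4). □

The vector $y_P(t)$ is determined by (1.3). We fix any admissible choice of $y_K(t)$, set $(x(0),y(0))=(\bar x,\bar y)$, and reduce $t_0$ when necessary without further comment.

## 3 General Hölder estimates

Let $U$ be the set of indices $i$ for which $G_i$ is not affine. Define

$$W(x)=G'(x)(x-\bar x)-G(x),\qquad R(x)=G(x)-J(x-\bar x).$$

Both mappings are $C^1$, vanish at $\bar x$, and have derivatives of order $O(\|x-\bar x\|)$. Their components outside $U$ are zero. By (1.4), for $\Phi\in\{W,R\}$ and $0<t<\tilde t\le t_0$,

$$\left\|\frac{\Phi(x(t))}t\right\|\le Ct,\qquad\left\|\frac{\Phi(x(\tilde t))}{\tilde t}-\frac{\Phi(x(t))}t\right\|\le C\big(\|x(\tilde t)-x(t)\|+\tilde t-t\big). \tag{3.1}$$

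All the exponents come from balancing the following inequalities.

**Lemma 3.1** *Let Assumption A hold, let $0<t<\tilde t\le\min\{2t,t_0\}$, and put $\Delta=\tilde t-t$. The points $(x,y)$ and $(\tilde x,\tilde y)$ of the trajectory at $t$ and $\tilde t$ satisfy*

$$\|d\|^2+t\|e_P\|^r\le C\Delta^2/t, \tag{3.2}$$

$$\gamma\big(\|d\|^2+t\|e_P\|^r\big)\le C\Delta^2+\Delta\langle e,W(x)/t\rangle\le C\Delta\big(\Delta+t\|e_U\|\big), \tag{3.3}$$

$$\|e_P\|^r\le C\Delta\big(\Delta+\|e_U\|\big). \tag{3.4}$$

**Proof** We have $G_S(\tilde x)-G_S(x)=\tilde t\,(\Theta_S(\tilde y)-\Theta_S(y))+\Delta\Theta_S(y)$. Hence Lemma 2.1 and (2.3) give

$$\gamma\|d\|^2+\langle e,G(\tilde x)-G(x)\rangle\le C(t^2D+\Delta^2). \tag{3.5}$$

By monotonicity of $N_Y$ and (2.3),

$$\langle e,G(\tilde x)-G(x)\rangle\ge\tilde tD+\Delta\langle e,\Theta(y)\rangle\ge tD-C\Delta\sqrt D\ge\tfrac12tD-C\Delta^2/t .$$

Substitution into (3.5) proves (3.2).

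Next put $z=G(\tilde x)/\tilde t-G(x)/t$. Divide the inclusions in (2.2) by $t$ and $\tilde t$, respectively. Monotonicity in each coordinate then gives

$$e_iz_i\ge D_i\quad\text{for all }i. \tag{3.6}$$

Summing and multiplying by $\tilde t$, we obtain

$$\langle e,G(\tilde x)-G(x)\rangle\ge\tilde tD+\frac\Delta t\langle e,G(x)\rangle=\tilde tD+\frac\Delta t\langle G'(x)^\top e,x-\bar x\rangle-\frac\Delta t\langle e,W(x)\rangle .$$

Stationarity of both points implies

$$\|G'(x)^\top e\|=\|\nabla_xL(x,\tilde y)-\nabla_xL(\tilde x,\tilde y)\|\le C\|d\|. \tag{3.7}$$

By (1.4), the term containing $G'(x)^\top e$ is therefore at least $-C\Delta\|d\|$. Now (3.5) and Young's inequality give the first inequality in (3.3). The second follows from (3.1).

If $t\|e_U\|\ge\Delta$, then (3.4) follows from (3.3). Suppose that $t\|e_U\|<\Delta$. Then $\|d\|\le C\Delta$ by (3.3), and (3.7) gives

$$\|J^\top e\|\le C(\|d\|+t\|e_U\|)\le C\Delta .$$

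Apply Hoffman's lemma to the cone $\{(\lambda_ie_i)_i\mid\lambda_i\ge0\}$ and the equation $J^\top v=0$. The cone depends only on the sign pattern of $e$, so one constant serves for all $e$. We obtain a vector $e^0=(\lambda_ie_i)_i$ with

$$\lambda_i\ge0,\qquad J^\top e^0=0,\qquad\|e-e^0\|\le C_1\Delta .$$

The vector $z$ differs from $R(\tilde x)/\tilde t-R(x)/t$ by an element of the range of $J$. Thus (3.6) and (3.1) yield

$$\sum_i\lambda_iD_i\le\langle e^0,z\rangle\le C\Delta\|e_U^0\|\le C\Delta(\Delta+\|e_U\|).$$

For each $i\in P$, either $\lambda_i\ge1/2$ or $|e_i|\le2C_1\Delta$. In the first case, (2.3) bounds $|e_i|^r$ as required. In the second, $|e_i|^r\le C\Delta^2$ because $r\ge2$. □

For $1<q<2$, define

$$\alpha(q)=\max\left\{\frac56,\ \frac{2+q}4\right\},\qquad\beta(q)=\max\left\{q-1,\ \frac{2q-2}{3q-2}\right\}=\max\left\{\frac1{p-1},\ \frac2{p+2}\right\}.$$

**Theorem 3.1** *Under Assumption A, the following assertions hold on $[0,t_0]$.*

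*(a) For arbitrary lower-level constraints and $t<\tilde t$,*

$$\|x(\tilde t)-x(t)\|\le C\min\big\{(\tilde t-t)^{5/6},\ (\tilde t-t)/\sqrt{\tilde t}\,\big\}. \tag{3.8}$$

*If $q\ge2$, then $y_P$ is Hölder continuous with exponent $2/3$.*

*(b) If the lower-level constraints are affine or absent and $q\ge2$, then $x$ and $y_P$ are Lipschitz continuous.*

*(c) If the lower-level constraints are affine or absent and $1<q<2$, then $x$ and $y_P$ are Hölder continuous with exponents $\alpha(q)$ and $\beta(q)$, respectively.*

**Proof** If $\tilde t>2t$, then (1.4) gives $\|d\|+\|e\|\le C\tilde t\le2C\Delta$, which suffices for every assertion. So let $\tilde t\le2t$. Then $\Delta\le t$ and $\|e\|\le Ct$.

(a) By (3.2) and (3.3),

$$\|d\|^2\le C\Delta^2+C\min\{t^2\Delta,\Delta^2/t\}\le C\Delta^2+C(t^2\Delta)^{1/3}(\Delta^2/t)^{2/3}\le C\Delta^{5/3}.$$

The other bound in (3.8) follows directly from (3.2). If $q\ge2$, then $r=2$, and (3.2) and (3.4) give

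$$\|e_P\|^2\le C\min\{t\Delta,\Delta^2/t^2\}\le C(t\Delta)^{2/3}(\Delta^2/t^2)^{1/3}=C\Delta^{4/3}.$$

(b), (c) Here $U\subset P$. By (3.4), either $\|e_P\|\le\Delta$ or $\|e_P\|^{r-1}\le C\Delta$. In both cases

$$\|e_P\|\le C\Delta^{1/(r-1)}.$$

For $q\ge2$, this and (3.3) prove (b).

For $q<2$, we have obtained $\|e_P\|\le C\Delta^{q-1}$. Hence (3.2) and (3.3) give

$$\|d\|^2\le C\Delta^2+C\min\{t\Delta^q,\Delta^2/t\}\le C\Delta^{(2+q)/2}.$$

Together with (a), this gives the exponent $\alpha(q)$. Finally, multiplying $\|e_P\|^p\le C\Delta^2/t^2$ by $\|e_P\|^2\le Ct^2$ gives $\|e_P\|\le C\Delta^{2/(p+2)}$, and hence the exponent $\beta(q)$. □

The next section also needs a bound on the length of the primal trajectory. Integrating (3.8) would give only $O(\sqrt T)$ on $[0,T]$. Cancellation in (3.3) gives more.

**Proposition 3.1** *Under Assumption A, $\operatorname{Var}(x;[0,T])\le CT$ for all $T\le t_0$.*

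**Proof** By (1.4) and refinement of partitions, it suffices to consider points $0<t_1<\dots<t_M\le T$ with $t_{j+1}\le2t_j$. Let $d^j$, $e^j$ and $\Delta_j$ be the successive increments of $x$, $y$ and $t$. Put $\Lambda=\sum_j\|d^j\|$ and $W^j=W(x(t_j))/t_j$. Summation by parts gives

$$\sum_j\langle e^j,W^j\rangle=\langle y(t_M)-\bar y,W^M\rangle-\langle y(t_1)-\bar y,W^1\rangle-\sum_j\langle y(t_{j+1})-\bar y,W^{j+1}-W^j\rangle .$$

By (1.4) and (3.1), this is at most $CT(T+\Lambda)$. The Cauchy–Schwarz inequality and the first inequality in (3.3) now yield

$$\Lambda^2\le T\sum_j\|d^j\|^2/\Delta_j\le CT^2(1+\Lambda).$$

Since $T\le1$, it follows that $\Lambda\le CT$. □

## 4 Finite dual length under further smoothness

We need two facts about sets definable in the real field with exponentiation. These sets include the semialgebraic sets and the graph of $\theta$, and they are closed under Boolean operations and projections.

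First, by Wilkie's theorem [19], this structure is o-minimal: every definable subset of $\mathbb R$ is a finite union of points and intervals. Second, in an o-minimal structure, the fibers $\{t\mid(\omega,t)\in A\}$ of a definable set $A\subset\mathbb R^M\times\mathbb R$ have a number of connected components bounded independently of $\omega$ [5, Chapter 3].

We combine these facts with an elementary bound. If every superlevel set $\{v>a\}$ of a real function $v$ on an interval has at most $N$ components, then

$$\operatorname{Var}v\le2N(\sup v-\inf v). \tag{4.1}$$

To see this, write $|v(t)-v(\tilde t)|=\int|\mathbf 1_{\{v>a\}}(t)-\mathbf 1_{\{v>a\}}(\tilde t)|\,da$ and sum over a partition.

**Theorem 4.1** *Let Assumption A hold, let $K=\emptyset$, and let $f$ and $G$ be $C^k$ near $\bar x$ for an integer $k\ge2$. If $q\ge2$ or $q>q_k$, with $q_k$ given by (1.5), then $y$ has finite length on $[0,t_0]$ for small $t_0$. In particular, for $C^\infty$ data this holds for every $q>1$.*

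**Proof** The case $q\ge2$ follows from Theorem 3.1(b). Otherwise $2<p<\min\{2k-2,k+1\}$, so that

$$\zeta:=\min\left\{\frac{2k-2}p,\ \frac k{p-1}\right\}>1 .$$

Fix a component $i$ and a small $T>0$. All constants below are independent of $T$ and of the level $j$.

*Step 1: partitions.* On $[T,2T]$, consider the function $t\mapsto t-T+\operatorname{Var}(x;[T,t])$. It is strictly increasing, continuous by (3.8), and bounded by $CT$ by Proposition 3.1. Dividing its range into $2^j$ equal parts gives nested partitions of $[T,2T]$ into $2^j$ intervals, for $j=0,1,\dots$. We take these intervals half-open, except for the last one.

If $I$ is an interval of level $j$ and $x_I$ is the value of $x$ at its left endpoint, then

$$\|x(t)-x_I\|\le\ell_j:=C2^{-j}T\qquad(t\in I).$$

*Step 2: approximations.* Let $\hat f$ and $\hat G$ be the Taylor polynomials of $f$ and $G$ of degree $k-1$ at $x_I$. For $t\in I$, let $Z_I(t)$ be the set of all $(\tilde x,\tilde y)\in B(x_I,\ell_j)\times(Y\cap B(\bar y,C_0T))$ such that

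$$\|\hat f'(\tilde x)+\hat G'(\tilde x)^\top\tilde y\|\le C_1\ell_j^{k-1},\qquad\operatorname{dist}\big(\hat G(\tilde x)-t\Theta(\tilde y),N_Y(\tilde y)\big)\le C_1\ell_j^k .$$

By (1.4) and Taylor's theorem, $C_0$ and $C_1$ can be fixed so that $(x(t),y(t))\in Z_I(t)$.

Conversely, for small $T$, every element of $Z_I(t)$ satisfies the hypotheses of Lemma 2.2 with $\rho_1=C\ell_j^{k-1}$ and $\rho_2=C\ell_j^k$. Thus $e=\tilde y-y(t)$ satisfies $T\|e\|^p\le C(\ell_j^{2k-2}+\ell_j^k\|e\|)$. Consequently,

$$\|e\|\le C\left(\frac{\ell_j^{2k-2}}T\right)^{1/p}+C\left(\frac{\ell_j^k}T\right)^{1/(p-1)}\le C2^{-j\zeta}T^{1/p}.$$

Define $v_j(t)=\inf\{\tilde y_i\mid(\tilde x,\tilde y)\in Z_I(t)\}$, where $I$ is the interval of level $j$ containing $t$. Then, on $[T,2T]$,

$$|v_j-y_i|\le C2^{-j\zeta}T^{1/p},\qquad|v_0-\bar y_i|\le C_0T. \tag{4.2}$$

*Step 3: summation.* The restrictions of the functions $v_j$ to their partition intervals all belong to one definable family. Its parameters are $T$, $\ell_j$, $x_I$, the endpoints of $I$, and the coefficients of $\hat f$ and $\hat G$. The differences of two members also form a definable family.

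Hence there is $N$, independent of $j$ and $T$, such that each superlevel set of $v_0$ has at most $N$ components, and each superlevel set of $v_{j+1}-v_j$ has at most $2^{j+1}N$ components. By (4.1) and (4.2),

$$\operatorname{Var}v_0\le CT,\qquad\operatorname{Var}(v_{j+1}-v_j)\le C2^{j(1-\zeta)}T^{1/p}.$$

Variation is lower semicontinuous under pointwise convergence, and $\zeta>1$. Therefore $\operatorname{Var}(y_i;[T,2T])\le CT^{1/p}$. It remains to sum over $T=t_0/2,\ t_0/4,\dots$ and to use the continuity of $y$ at $0$. □

## 5 Examples showing sharpness

**Theorem 5.1** *Each of the following occurs for a problem with three variables and three inequality constraints that satisfies Assumption A, and whose objective is strongly convex and whose constraints are convex near $\bar x$. The assertions hold on $[0,t_0]$ however small $t_0>0$ is.*

*(a) For any $q>1$, with two lower-level constraints and $C^2$ data: $x$ has no Hölder exponent greater than $5/6$, and $y_P$ has none greater than $2/3$.*

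*(b) For any $q\in(1,2)$, with $K=\emptyset$ and $C^2$ data: $x$ has no Hölder exponent greater than $\alpha(q)$, and $y$ has none greater than $\beta(q)$.*

*(c) For $q$ and $K$ as in (a) or as in (b), with $C^\infty$ data: there are $t_j\to0$ and $0<\Delta_j=o(t_j)$ such that*

$$\|x(t_j+\Delta_j)-x(t_j)\|\ge\gamma\Delta_j/\sqrt{t_j}.$$

*In the setting of (b), also $\|y(t_j+\Delta_j)-y(t_j)\|\ge\gamma(\Delta_j/t_j)^{2/p}$.*

*(d) For any integer $k\ge2$ and any $q\in(1,q_k)$, with $K=\emptyset$ and $C^k$ data: $y$ has infinite length.*

The proof uses a single family of problems. One constraint has a positive multiplier, and its violation is approximately $t$. The other two are nearly parallel and share a small multiplier. As $t$ varies, this multiplier is forced to pass from one of them to the other.

Write $x=(s,u,w)$ and consider

$$\text{minimize }-s+\tfrac12\|x\|^2-F(x)\ \text{ subject to }\ s\le0,\ \ w+Q(x)\le0,\ \ w-Q(x)\le0. \tag{5.1}$$

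The first constraint is always penalized. The other two are either both lower-level, indicated by $\iota=0$, or both penalized, indicated by $\iota=1$. We use $\iota=1$ only with $q<2$, that is, with $p>2$.

Fix a $C^\infty$ function $\chi$ that equals $1$ on $B(0,1/4)$ and is supported in $B(0,1/2)$. For $j\ge1$, put $s_j=4^{-j}$ and $\chi_j(x)=\chi\big((x-(s_j,0,0))/s_j\big)$. Let

$$F=\sum_j\chi_j\cdot\big(a_jw+F_j(s,u)\big),\qquad Q=\sum_j\chi_j\cdot Q_j(s,u), \tag{5.2}$$

where $0<a_j\le s_j$, and the $C^\infty$ functions $F_j$ and $Q_j$ are specified below.

The supports of the $\chi_j$ are disjoint. If the $C^k$ norms of the summands tend to zero, the series therefore converge in $C^k$, and $F$ and $Q$ vanish at $0$ together with their derivatives up to order $k$. This will always hold for $k=2$. Then $\bar x=0$ has the unique multiplier $(1,0,0)$ and $H$ is the identity matrix, so Assumption A holds.

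To obtain convexity, substitute $w=v+(s^2+u^2+v^2)/2$. This local diffeomorphism preserves stationary points, multipliers, and every regularity property in Theorem 5.1. In the variables $(s,u,v)$, the first constraint is linear, while the objective and the other two constraints have the identity as their Hessian at $0$. So Assumption A and the required convexity hold, and it suffices to study (5.1).

Denote the multipliers by $y_0,y_+,y_-$, and put $\nu=y_++y_-$ and $b=y_+-y_-$. For small $t$, system (2.2) reads

$$s=ty_0^{p-1},\qquad y_0=1-s+\partial_sF-b\,\partial_sQ, \tag{5.3}$$

$$u=\partial_uF-b\,\partial_uQ,\qquad w+\nu=\partial_wF-b\,\partial_wQ, \tag{5.4}$$

$$y_\pm\ge0,\qquad w\pm Q\le\iota ty_\pm^{p-1},\ \text{ with equality if }y_\pm>0. \tag{5.5}$$

By (1.4), we have $s/t\to1$, $u=o(t)$ and $w+\nu=o(t)$. If $\nu>0$, then (5.5) gives $w\ge-|Q|$, and $Q=o(t^2)$. Hence $w=o(t)$ in all cases.

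Call a point of the trajectory a *$j$-point* if $|s-s_j|\le s_j/8$. From now on, $j$ is large. By Theorem 3.1, $s(t)$ is continuous, so it takes every value in this range. Every $j$-point has $t\le2s_j$ and lies in the interior of the set where $\chi_j=1$. In particular, it satisfies $w+\nu=a_j$. Put

$$\tau_j=\iota s_j(2a_j)^{p-1}.$$

**Lemma 5.1** *For large $j$, every $j$-point satisfies $bQ\ge0$. If $|Q|\le a_j$ at this point, then $a_j/2\le\nu\le2a_j$. If $\tau_j<|Q|\le a_j$, then $b=\nu\operatorname{sign}Q$.*

**Proof** If $b>0$, then $y_+>0$, and (5.5) gives $2Q\ge\iota t(y_+^{p-1}-y_-^{p-1})\ge0$. The case $b<0$ is symmetric.

Adding the inequalities in (5.5) gives $w\le\iota t\nu^{p-1}$. Since $w+\nu=a_j>0$, this excludes $\nu=0$, and so $w\ge-|Q|$. If $|Q|\le a_j$, it follows that $\nu\le2a_j$. Then $w\le2\tau_j\le a_j/2$ for large $j$, which gives $\nu\ge a_j/2$.

Finally, if $y_->0$, then (5.5) gives $2Q\le\iota t\nu^{p-1}\le2\tau_j$. Thus $Q>\tau_j$ forces $y_-=0$. Likewise, $Q<-\tau_j$ forces $y_+=0$. □

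**Example 5.1** (One fast exchange for each $j$; proof of (a)–(c)) Take

$$F_j=0,\qquad Q_j=\kappa_j\big(s-s_j+\sqrt{s_j}\,u\big),\qquad\text{where }0<\kappa_j\le s_j\ \text{ and }\ \iota a_j^{p-2}\le\kappa_j^2$$

for large $j$. The $C^k$ norms of the summands in (5.2) are $O\big((a_j+\kappa_j)s_j^{1-k}\big)$.

At a $j$-point, (5.4) gives $u=-\kappa_j\sqrt{s_j}\,b$, so that

$$Q+\kappa_j^2s_jb=\kappa_j(s-s_j). \tag{5.6}$$

We compare two $j$-points. The first has $s=s_j$. Since $bQ\ge0$, equation (5.6) gives $b=0$ there.

The second has $s=s_j+(3+2^{p-1})s_j\kappa_ja_j$. There (5.6) and $bQ\ge0$ give $0\le Q\le\kappa_j(s-s_j)\le a_j$. By Lemma 5.1, $b\le2a_j$, and therefore

$$Q\ge(1+2^{p-1})\kappa_j^2s_ja_j>\tau_j .$$

The same lemma now gives $b=\nu\in[a_j/2,2a_j]$.

By (5.3), $y_0=1-s-\kappa_jb$ and $t=s(1-s-\kappa_jb)^{1-p}$. Hence the parameters of the two points are $t_j\sim s_j$ and $t_j+\Delta_j$, where

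$$0<\Delta_j\le Cs_j\kappa_ja_j . \tag{5.7}$$

Marking the values at the second point by a tilde, we also have

$$|\tilde u-u|\ge\tfrac12\sqrt{s_j}\,\kappa_ja_j,\qquad|\tilde y_0-y_0|\ge\tfrac12\kappa_ja_j,\qquad|\tilde b-b|\ge\tfrac12a_j . \tag{5.8}$$

For (a) and (b), put $\varepsilon_j=s_j/j$ and choose $\kappa_j$ and $a_j$ from the table below. In every row $a_j,\kappa_j\le\varepsilon_j$, so the $C^2$ norms of the summands tend to zero. The last three columns show the bounds (5.7) and (5.8), up to constants and powers of $j$. The dual increment is that of $y_0$ in the first row and that of $b$ in the others.

| Case | $\kappa_j$ | $a_j$ | $\Delta_j$ at most | Primal increment at least | Dual increment at least |
|---|---|---|---|---|---|
| $\iota=0$ | $\varepsilon_j$ | $\varepsilon_j$ | $s_j^3$ | $s_j^{5/2}$ | $s_j^2$ |
| $\iota=1$, $2<p\le4$ | $\varepsilon_j$ | $\varepsilon_j^{2/(p-2)}$ | $s_j^{(2p-2)/(p-2)}$ | $s_j^{(3p-2)/(2p-4)}$ | $s_j^{2/(p-2)}$ |
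| $\iota=1$, $p>4$, $j$ even | $\varepsilon_j$ | $\varepsilon_j$ | $s_j^3$ | $s_j^{5/2}$ | not used |
| $\iota=1$, $p>4$, $j$ odd | $\varepsilon_j^{(p-2)/2}$ | $\varepsilon_j$ | $s_j^{(p+2)/2}$ | not used | $s_j$ |

Since $s_j=4^{-j}$, powers of $j$ do not affect Hölder exponents. The first row bounds the exponents by $5/6$ and $2/3$. The second bounds them by

$$\frac{3p-2}{4p-4}=\frac{2+q}4\qquad\text{and}\qquad\frac1{p-1}=q-1 .$$

The last two rows bound them by $5/6$ and $2/(p+2)$. This proves (a) and (b).

For (c), take $a_j=\exp(-1/s_j)$, with $\kappa_j=a_j$ if $\iota=0$ and $\kappa_j=a_j^{(p-2)/2}$ if $\iota=1$. The data are then $C^\infty$, and (5.7) and (5.8) give the asserted inequalities.

**Example 5.2** (Many exchanges for each $j$; proof of (d)) Let $\iota=1$, $a_j=\exp(-1/s_j)$ and $\omega_j=a_js_j$. The terms $\chi_ja_jw$ tend to zero in every $C^k$ norm. The condition $q<q_k$ means that $p>k+1$ or $p>2k-2$.

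In each of these cases we define a phase $\phi$ with the following property at $j$-points:

$$\phi=i\pi\omega_j,\ \ i\in\mathbb Z\quad\Longrightarrow\quad(-1)^ib\ge a_j/2. \tag{5.9}$$

If $p>k+1$, we let the constraints oscillate:

$$\phi=s,\qquad F_j=0,\qquad Q_j=2\tau_j\cos(\phi/\omega_j).$$

The $C^k$ norm of $\chi_jQ_j$ is $O(\tau_j\omega_j^{-k})=O(s_j^{1-k}a_j^{p-1-k})$, which tends to zero. Since $2\tau_j\le a_j$ for large $j$, Lemma 5.1 gives (5.9).

If $p>2k-2$, we let the objective oscillate. With $\eta_j=a_j^{(p-2)/2}$, take

$$\phi=s+u,\qquad Q_j=\eta_ju,\qquad F_j=3\eta_ja_j\omega_j\sin(\phi/\omega_j).$$

The $C^k$ norms of $\chi_jQ_j$ and $\chi_jF_j$ are $O(\eta_js_j^{1-k})$ and $O(s_j^{1-k}a_j^{p/2+1-k})$, and both tend to zero. At a $j$-point, (5.4) becomes

$$u+\eta_jb=3\eta_ja_j\cos(\phi/\omega_j).$$

By Lemma 5.1, $ub\ge0$. Hence $|u|\le3\eta_ja_j$, so $|Q|\le3a_j^{p-1}\le a_j$ and $|b|\le2a_j$. When $\phi=i\pi\omega_j$, it follows that $(-1)^iu\ge\eta_ja_j$. Thus $(-1)^iQ\ge a_j^{p-1}>\tau_j$, and Lemma 5.1 again gives (5.9).

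In either case, choose a parameter interval $I_j$ that consists of $j$-points and on which $s$ passes from $7s_j/8$ to $9s_j/8$. The phase is continuous, and its values at the endpoints of $I_j$ differ by at least $s_j/8$. The first times at which it reaches successive multiples of $\pi\omega_j$ form an increasing sequence with at least $1/(8\pi a_j)-1$ terms.

By (5.9), $b$ changes by at least $a_j$ between consecutive terms. Therefore

$$\operatorname{Var}(b;I_j)\ge\frac1{8\pi}-2a_j .$$

The intervals $I_j$ are disjoint and accumulate at $0$, so $y$ has infinite length. This completes the proof of Theorem 5.1. □

Lipschitz continuity is stated in [12] with respect to $1/c=qt^{q-1}$. In that parametrization, the admissible exponents $q$ do not form an interval.

**Corollary 5.1** *Fix $q>1$ and let $K=\emptyset$. The primal trajectory is Lipschitz continuous in $1/c$ near $0$, for every problem satisfying Assumption A, if and only if $q\in(1,3/2]\cup\{2\}$. The primal-dual trajectory has this property if and only if $q=2$. Both statements remain true if only $C^\infty$ problems are considered.*

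**Proof** For $q=2$, apply Theorem 3.1(b). By (3.8), $x$ is Lipschitz continuous in $\sqrt t$, and $\sqrt t$ is Lipschitz continuous in $1/c$ when $q\le3/2$.

For $q<2$, the increment of $1/c$ in Theorem 5.1(c) is at most $Ct_j^{q-2}\Delta_j$. The primal difference quotients are thus at least $\gamma t_j^{3/2-q}$, which is unbounded if $q>3/2$. The dual ones are at least $\gamma t_j^{1-q}(\Delta_j/t_j)^{2/p-1}$, which is unbounded for every $q<2$.

For $q>2$, minimizing $-x$ subject to $x\le0$ gives $x(t)=t$, which is not Lipschitz continuous in $1/c$. □

**Remark 5.1** SSOSC cannot be replaced by SOSC in Assumption A, because local uniqueness may then fail, a possibility raised in [12, Section 6]. Consider minimizing

$$-s-s(u+w)+\tfrac12(u^2+w^2)+2uw\quad\text{subject to}\quad s\le0,\ -u\le0,\ -w\le0 .$$

Both LICQ and SOSC hold at $0$. Let $q=2$ and $K=\emptyset$. For large $c$, a minimizer of the penalty function over a small ball around $0$ is interior, and stationarity gives $s=t(1+u+w)>0$.

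If $u=w$, stationarity also gives $3u=s+\max\{0,-u\}/t>0$. The second derivative in the direction $(0,1,-1)$ then equals $-2$, which is impossible at a minimizer. Hence $u\ne w$, and exchanging $u$ and $w$ produces a second minimizer.

## 6 Conclusions

Under SMFCQ and SSOSC, the Lipschitz continuity theorem of [12] for the quadratic penalty holds without linear independence, also in the presence of affine lower-level constraints. It fails in general with nonlinear lower-level constraints, and for every exponent $q\in(1,2)$, although the error estimate (1.4) remains valid. For $C^2$ data, the table in Sect. 1 gives the optimal Hölder exponents. When all constraints are penalized, $q_k$ is the threshold for finite length of the dual trajectory of a $C^k$ problem.

Three questions remain. The first is whether the dual length is finite at $q=1+1/k$ for $k\ge3$, as the scalar result in [8] suggests. The second is how the optimal Hölder exponents change for $C^k$ data with $k\ge3$; by Theorem 5.1(c), even $C^\infty$ data do not restore Lipschitz continuity. The third is the optimal dual exponent when $q<2$ and the lower-level constraints are nonlinear, a combination for which we have determined only the primal exponent.
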